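# A Short Proof that Probabilistic Read-once Formulas are Learnable on Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of Schapire's theorem that probabilistic read-once formulas can be learned in polynomial time from random examples under any product distribution. The algorithm estimates correlations of order at most two, and then repeatedly merges two variables that look alike to all the others. It makes no attempt to recover the tree of the target formula. Instead, we show that any such sequence of merges preserves every Fourier coefficient on the retained variables up to a small relative error. The algorithm uses $O((n/\epsilon)^6\log(n/\delta))$ examples, and it improves the original bounds on both sample size and time by a factor of at least $n^6$.

**Keywords:** computational learning theory, read-once formulas, probabilistic concepts, product distributions, Fourier analysis

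## 1. Introduction

This paper presents a simple method for learning *read-once real formulas*. These are built from products and weighted sums, with no variable used twice, and their value on an input is the probability that the input is labeled 1. They include the read-once Boolean formulas over {AND, OR, NOT}, as well as such formulas with independent noise on their wires.

Schapire (1994) proved that the class is learnable against any product distribution. For $n$ variables, error $\epsilon$ and failure probability $\delta$, his algorithm takes
$$O\!\left(n^{10}\epsilon^{-6}(n+1/\epsilon)^2\log(n/\delta)\right)$$
examples, and its time bound is larger by a factor of $n^2$. We know of no later simplification of his proof. Most of it deals with the fact that estimated statistics need not determine the tree of the formula. He builds an approximate tree from the strongly connected components of a graph of depth comparisons, relates it to the true tree, and then bounds the error of the fitted parameters gate by gate.

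Our proof avoids these steps. Let $M_i$ and $M_{ij}$ be the first- and second-order correlations of the label with the centered variables, and let $c_{ij}=M_{ij}/(M_iM_j)$. Call $a$ and $b$ *twins* if $c_{ak}$ is close to $c_{bk}$ for all other $k$. The algorithm takes any pair of twins, combines their values $t_a,t_b$ into $t_a+t_b+c_{ab}t_at_b$, and repeats. Twins may lie far apart in the formula. Nevertheless, a product rule for the Fourier coefficients (Lemma 2) shows that the coefficients behave almost as if the twins were siblings (Lemma 4). All errors are relative, so orthogonality controls the exponentially many coefficients at once.

Several ingredients are Schapire's, and we prove them again here. They are the decomposition in Lemma 1, the removal of weakly correlated variables, and the two-variable case of Lemma 2. (The last corresponds to his Lemmas 2 and 4; at a product gate, $c_{ij}$ is the reciprocal of his $E_{ij}$.) Related algorithms that reconstruct arithmetic read-once formulas from queries were given by Hancock and Hellerstein (1991), Bshouty, Hancock and Hellerstein (1992), and Shpilka and Volkovich (2014).

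Merging twins is a classical way to decompose cographs (Corneil, Lerchs and Stewart Burlingham, 1981), and the exact matrix $(c_{ij})$ is a symbolic ultrametric in the sense of Böcker and Dress (1998). For latent tree models, Choi et al. (2011) use a similar sibling test, and Choo et al. (2022) bound the distance between two models in terms of their pairwise correlations. Furst, Jackson and Smith (1991) used the Fourier basis of a product distribution for learning. The factorization of Fourier coefficients under composition on disjoint variables is standard; see, for instance, O'Donnell and Tan (2013). What we add is that approximate twins of a read-once formula can be merged safely whether or not they are siblings.

## 2. Preliminaries

A *real formula* is a rooted tree whose leaves are Boolean variables from $x_1,\dots,x_n$ or constants in $[0,1]$, and whose gates are of two kinds. A MUL gate multiplies its inputs. A LIN gate applies an affine function $w_0+w_1t_1+\dots+w_kt_k$ that maps $[0,1]^k$ into $[0,1]$. Hence $|w_1|,\dots,|w_k|\le1$, and every subformula takes values in $[0,1]$. The formula is *read-once* if no variable labels two leaves.

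Fix a read-once real formula $f$ and a product distribution $D$ on $\{0,1\}^n$, both unknown to the learner. An example is a pair $(x,\ell)$, where $x$ is drawn from $D$ and the label $\ell\in\{0,1\}$ equals 1 with probability $f(x)$. The learner seeks an *$\epsilon$-good model of probability*, that is, a real-valued $h$ with $\mathbf E|h-f|\le\epsilon$. We may assume that $\epsilon\le1$ and $\delta\le1/2$. Arithmetic operations take unit time, and $\|g\|$ denotes $\mathbf E[g^2]^{1/2}$.

We identify variables with their indices, and write $S+a$ and $S-a$ for $S\cup\{a\}$ and $S\setminus\{a\}$. Distinct variables $i,j$ of $f$ *meet* at their deepest common gate $\Gamma_{ij}$. For $a\notin S$, an element $k\in S$ is *nearest to $a$ in $S$* if no gate $\Gamma_{aj}$ with $j\in S$ is deeper than $\Gamma_{ak}$.

Throughout, let
$$\eta=\frac{\epsilon}{50n},\qquad\lambda=1+\eta.$$
We write $s\approx_r s'$ if $s=\theta s'$ for some $\theta\in[\lambda^{-r},\lambda^r]$. This relation is symmetric and implies $|s-s'|\le(\lambda^r-1)|s'|$. The subscripts add when such relations are chained, multiplied or divided. Also,
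$$\text{if } |s|\ge2\eta^2 \text{ and } |\hat s-s|\le\eta^3,\quad\text{then } |\hat s|\ge\eta^2\text{ and }\hat s\approx_1 s,\tag{1}$$
because the two numbers then have the same sign and differ by at most $\eta$ times the magnitude of either.

The only outside result we use is Hoeffding's (1963) inequality: the average of $m$ independent copies of a $[-1,1]$-valued random variable differs from its mean by more than $\tau$ with probability at most $2e^{-m\tau^2/2}$.

## 3. The learning algorithm

The algorithm has three stages. Stage I estimates the low-order correlations and discards weak variables. Stage II merges twins to obtain a polynomial $H$. Stage III substitutes the centered and rescaled variables into $H$.

### 3.1. Some preliminary facts

**Lemma 1** *For each subformula $g$ we can write $f=u+vg$, where $u$ and $v$ involve no variable of $g$, and either $0\le v\le1$ everywhere or $-1\le v\le0$ everywhere.*

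**Proof:** Each gate on the path from $g$ to the root is an affine function of its input on that path, with coefficients that involve no variable of $g$. Its slope is either a constant in $[-1,1]$ or a product of $[0,1]$-valued subformulas. Compose these affine functions; $v$ is the product of the slopes. ∎

Let $p_i$ and $\sigma_i^2$ be the mean and variance of $x_i$, and define
$$y_i=x_i-p_i,\qquad y_S=\prod_{i\in S}y_i,\qquad M_S=\mathbf E[fy_S].$$
We abbreviate $M_{\{i\}}$ and $M_{\{i,j\}}$ to $M_i$ and $M_{ij}$. By independence, $\mathbf E[\phi\,y_S]=0$ whenever some variable of $S$ is not involved in $\phi$. Writing $f=u+vx_i$ as in Lemma 1 (with $v=0$ if $x_i$ does not occur in $f$), we get
$$M_i=\mathbf E[v]\,\sigma_i^2,\qquad\text{and so}\qquad |M_i|\le\sigma_i^2.\tag{2}$$

Let $V$ be any set of variables with $M_i\ne0$ for all $i\in V$, and let $f_V$ be the average of $f$ over the variables outside $V$. The multilinear function $f_V$ is a linear combination of the orthogonal functions $y_S$, $S\subseteq V$. Taking inner products shows that $y_S$ has coefficient $M_S/\prod_{i\in S}\sigma_i^2$. Thus
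$$f_V=M_\emptyset+\sum_{\emptyset\ne S\subseteq V}c_S\prod_{i\in S}z_i,\qquad\text{where}\quad c_S=\frac{M_S}{\prod_{i\in S}M_i},\quad z_i=\frac{M_iy_i}{\sigma_i^2}.\tag{3}$$

Note that $c_S=1$ when $|S|=1$. The next lemma expresses the other coefficients through the numbers $c_{ij}=c_{\{i,j\}}$.

**Lemma 2** *Each gate $\Gamma$ at which two variables of $V$ meet can be assigned a number $\kappa(\Gamma)$, either zero or of magnitude at least 1, with the following property. If $S\subseteq V$, $a\in V\setminus S$, and $k$ is nearest to $a$ in $S$, then $c_{S+a}=\kappa(\Gamma_{ak})\,c_S$.*

**Proof:** Let $g$ be the subformula rooted at $\Gamma=\Gamma_{ak}$, and write $f=u+vg$ as in Lemma 1. Let $g_1$ be the input of $\Gamma$ that contains $x_a$. By the choice of $k$, no variable of $S$ occurs in $g_1$.

If $\Gamma$ is a LIN gate, then $g=w_1g_1+g_2$, where $g_2$ does not involve $x_a$. In the sum $f=(u+vg_2)+w_1vg_1$, the first term does not involve $x_a$ and the second does not involve $x_k$. So $M_{S+a}=0$, and we take $\kappa(\Gamma)=0$.

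If $\Gamma$ is a MUL gate, then $g=g_1g_2$, where $g_2$ is the product of the other inputs. The term $u$ involves neither $x_a$ nor $x_k$, so independence gives
$$M_{S+a}=\mathbf E[g_1y_a]\,\mathbf E[vg_2y_S],\qquad M_S=\mathbf E[g_1]\,\mathbf E[vg_2y_S],\qquad M_a=\mathbf E[g_1y_a]\,\mathbf E[vg_2].$$
Hence $M_aM_S=\mathbf E[vg]\,M_{S+a}$. The case $S=\{k\}$ shows that $\mathbf E[vg]\ne0$. We take $\kappa(\Gamma)=1/\mathbf E[vg]$, which depends only on $\Gamma$ and has magnitude at least 1. ∎

Taking $S=\{k\}$ gives $c_{ak}=\kappa(\Gamma_{ak})$, so $c_{ak}$ depends only on where $a$ and $k$ meet. We record two consequences:
$$c_{S+a}=c_{ak}\,c_S\qquad\text{if $k$ is nearest to $a$ in $S$;}\tag{4}$$
$$c_{aj}=c_{kj}\qquad\text{if $\Gamma_{ak}$ is deeper than $\Gamma_{aj}$.}\tag{5}$$
The second holds because $\Gamma_{aj}=\Gamma_{kj}$ in that case.

### 3.2. Stage I: estimating the correlations

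The algorithm draws $m=\lceil18\eta^{-6}\ln(6n^2/\delta)\rceil$ examples. Let $\hat p_i$ be the sample mean of $x_i$. For $|S|\le2$, let $\hat M_S$ be the sample mean of $\ell\prod_{i\in S}(x_i-\hat p_i)$.

Apply Hoeffding's inequality to the at most $3n^2$ random variables $x_i$ and $\ell y_S$, $|S|\le2$. With probability at least $1-\delta$, all their sample means are within $\eta^3/3$ of their expectations $p_i$ and $M_S$. Replacing each $p_i$ by $\hat p_i$ then changes $\ell y_S$ by at most $2\eta^3/3$. Therefore
$$|\hat p_i-p_i|\le\eta^3\quad\text{for all }i,\qquad|\hat M_S-M_S|\le\eta^3\quad\text{for all }|S|\le2.\tag{6}$$
We assume (6) from now on. The algorithm sets $V=\{i:|\hat M_i|\ge2\eta\}$, so that $|M_i|\ge3\eta/2$ for $i\in V$ and $|M_i|\le3\eta$ for $i\notin V$. For distinct $i,j\in V$, it sets
$$\hat c_{ij}=\begin{cases}\hat M_{ij}/(\hat M_i\hat M_j)&\text{if }|\hat M_{ij}|\ge\eta^2,\\[2pt]0&\text{otherwise.}\end{cases}$$

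**Lemma 3** *We have $\hat c_{ij}\approx_3c_{ij}$ for all distinct $i,j\in V$, and $\mathbf E|f-f_V|\le6n\eta$.*

**Proof:** If $c_{ij}=0$, then $|\hat M_{ij}|\le\eta^3$, so $\hat c_{ij}=0$. Otherwise Lemma 2 gives $|M_{ij}|\ge|M_iM_j|\ge2\eta^2$, and (1) applies to each of $M_{ij}$, $M_i$ and $M_j$. This proves the first claim.

Let $\mathbf E_i$ denote averaging over $x_i$, and write $f=u+vx_i$. Since $v$ has constant sign and $\mathbf E|y_i|=2\sigma_i^2$, equation (2) gives
$$\mathbf E|f-\mathbf E_if|=\mathbf E|vy_i|=2|M_i|.$$
If $i_1,i_2,\dots$ are the variables outside $V$, then $f-f_V=\sum_r\mathbf E_{i_1}\cdots\mathbf E_{i_{r-1}}(f-\mathbf E_{i_r}f)$. Averaging does not increase the expected absolute value, so each term contributes at most $6\eta$. ∎

### 3.3. Stage II: merging twins

The algorithm next computes a polynomial $H=\mathrm{MERGE}(V)$ in formal variables $t_i$, using the procedure of Figure 1. The polynomial is stored as a list of substitutions and is never multiplied out.

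> **Procedure** $\mathrm{MERGE}(U)$
>
> 1. If $|U|\le1$, return $\sum_{i\in U}t_i$.
> 2. Find any distinct $a,b\in U$ such that $\hat c_{ak}\approx_6\hat c_{bk}$ for all $k\in U-a-b$.
> 3. Return $\mathrm{MERGE}(U-a)$ with $t_b$ replaced by $t_a+t_b+\hat c_{ab}t_at_b$.

*Figure 1.* The merging procedure.

The following lemma justifies line 3. It assumes nothing about the positions of $a$ and $b$ in the formula.

**Lemma 4** *Let $a,b\in V$ be distinct, let $S\subseteq V-a-b$, and suppose that $c_{ak}\approx_rc_{bk}$ for all $k\in S$. Then:*

1. $c_{S+a}\approx_{2r}c_{S+b}$;
2. $c_{S+a+b}\approx_rc_{ab}\,c_{S+b}$.

**Proof:** In part 1, both sides equal 1 if $S$ is empty. If some $k$ is nearest to both $a$ and $b$ in $S$, the claim is immediate from (4). Otherwise, let $k$ be nearest to $a$ and let $j$ be nearest to $b$. Then $\Gamma_{ak}$ is deeper than $\Gamma_{aj}$, and $\Gamma_{bj}$ is deeper than $\Gamma_{bk}$. Using (5) twice,
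$$c_{ak}\approx_rc_{bk}=c_{jk}=c_{aj}\approx_rc_{bj}.$$
Now multiply by $c_S$ and apply (4).

In part 2, if $b$ is nearest to $a$ in $S+b$, then (4) gives equality. Otherwise some $k\in S$ is nearest, and $\Gamma_{ak}$ is deeper than $\Gamma_{ab}$. By (5), $c_{ak}\approx_rc_{bk}=c_{ab}$. Multiply by $c_{S+b}$ and apply (4). ∎

**Lemma 5** *For every $U\subseteq V$, the call $\mathrm{MERGE}(U)$ succeeds and returns a polynomial $\sum_{\emptyset\ne T\subseteq U}d_T\prod_{i\in T}t_i$ with $d_T\approx_{24|U|}c_T$ for all $T$.*

**Proof:** We use induction on $|U|$. The case $|U|\le1$ is immediate.

For $|U|\ge2$, we first check that line 2 has a solution. Choose $a,b\in U$ with $\Gamma_{ab}$ as deep as possible. Any other $k\in U$ meets both $a$ and $b$ at or above this gate, so $\Gamma_{ak}=\Gamma_{bk}$. Thus $c_{ak}=c_{bk}$, and Lemma 3 gives $\hat c_{ak}\approx_6\hat c_{bk}$.

Now let $a,b$ be the pair that line 2 actually finds. By Lemma 3, $c_{ak}\approx_{12}c_{bk}$ for all $k\in U-a-b$. Let $d'_T$ be the coefficients of $\mathrm{MERGE}(U-a)$, so that $d'_T\approx_qc_T$ with $q=24(|U|-1)$. Line 3 leaves the monomials without $t_b$ unchanged. For each $S\subseteq U-a-b$, it turns the monomial indexed by $S+b$ into three monomials, which arise in no other way. By Lemma 4 with $r=12$, their coefficients satisfy
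$$\begin{aligned}
d_{S+b}&=d'_{S+b}\approx_qc_{S+b},\\
d_{S+a}&=d'_{S+b}\approx_qc_{S+b}\approx_{24}c_{S+a},\\
d_{S+a+b}&=\hat c_{ab}\,d'_{S+b}\approx_{q+3}c_{ab}\,c_{S+b}\approx_{12}c_{S+a+b}.
\end{aligned}$$
In each line the subscripts of $\approx$ total at most $q+24$. ∎

### 3.4. Stage III: forming the hypothesis

Following (3), the algorithm outputs
$$h=\hat M_\emptyset+H(\hat z),\qquad\text{where}\quad\hat z_i=\frac{\hat M_i\,(x_i-\hat p_i)}{\hat p_i(1-\hat p_i)}\quad(i\in V).$$
The denominator is nonzero, since $\hat p_i\in\{0,1\}$ would force $\hat M_i=0$.

**Lemma 6** *Let $F=f_V-M_\emptyset$. Then $\|H(\hat z)-F\|\le\lambda^{26n}-1$.*

**Proof:** The products $\prod_{i\in T}z_i$ are orthogonal, so (3) and Lemma 5 give
$$\|H(z)-F\|^2=\sum_{\emptyset\ne T\subseteq V}(d_T-c_T)^2\,\Big\|\prod_{i\in T}z_i\Big\|^2\le(\lambda^{24n}-1)^2\,\|F\|^2.$$
Since $\|F\|\le1$, we have $\|H(z)-F\|\le\lambda^{24n}-1$.

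It remains to replace $z$ by $\hat z$. The function $z_i$ equals $M_i/p_i$ when $x_i=1$ and $-M_i/(1-p_i)$ when $x_i=0$, and $\hat z_i$ is given by the same expressions in the estimates. By (2), both $p_i$ and $1-p_i$ are at least $|M_i|\ge3\eta/2$. So (1) gives $\hat z_i\approx_2z_i$ pointwise, and
$$\|\hat z_i-z_i\|\le(\lambda^2-1)\|z_i\|.\tag{7}$$

Make the replacements one at a time. Suppose the current function $G$ satisfies $\|G-F\|\le\lambda^r-1$, so that $\|G\|\le\lambda^r$, and let $z_i$ be next. Since $H$ is multilinear, $G=A+Bz_i$, where $A$ and $B$ do not involve $x_i$. The two terms are orthogonal because $\mathbf E[z_i]=0$, so $\|B\|\,\|z_i\|\le\|G\|$. By (7), the replacement moves $G$ by
$$\|B\|\,\|\hat z_i-z_i\|\le(\lambda^2-1)\lambda^r,$$
which leaves it within $\lambda^{r+2}-1$ of $F$. We start from $r=24n$ and make at most $n$ replacements. ∎

### 3.5. Putting it all together

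Whenever (6) holds, Lemmas 3 and 6 and the inequality $\mathbf E|g|\le\|g\|$ give
$$\mathbf E|h-f|\le6n\eta+\eta^3+(\lambda^{26n}-1)\le0.12\epsilon+0.01\epsilon+(e^{0.52\epsilon}-1)<\epsilon,$$
since $e^{0.52\epsilon}-1\le0.7\epsilon$ for $0\le\epsilon\le1$. If line 2 of MERGE ever finds no pair, then (6) has failed, and the algorithm outputs 0.

Stage I takes time $O(n^2m)$. Stage II takes time $O(n^4)$, since each of at most $n$ rounds tests $O(n^2)$ pairs in time $O(n)$ each. The hypothesis can be written down and evaluated in $O(n)$ operations. We have proved the following strengthening of Theorem 1 of Schapire (1994).

**Theorem 1** *Let $f$ be any read-once real formula on $n$ variables, and let $D$ be any product distribution on $\{0,1\}^n$. Given $\epsilon$, $\delta$ and random examples, the algorithm above finds, with probability at least $1-\delta$, a hypothesis $h$ satisfying $\mathbf E|h-f|\le\epsilon$. It uses*
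$$O\!\left(\frac{n^6}{\epsilon^6}\log(n/\delta)\right)\ \text{examples and}\quad O\!\left(\frac{n^8}{\epsilon^6}\log(n/\delta)\right)\ \text{time.}$$

Clipping $h$ to $[0,1]$ cannot increase its error. Before clipping, $h$ is itself a read-once formula of products and weighted sums, with unrestricted weights, because $t_a+t_b+ct_at_b=c(t_a+1/c)(t_b+1/c)-1/c$ for $c\ne0$.

**Corollary 1** *Read-once Boolean formulas over {AND, OR, NOT} are PAC learnable under every product distribution, within the same bounds.*

**Proof:** AND is a MUL gate, NOT is the LIN gate $1-t$, and OR is expressed through these by De Morgan's law. Apply Theorem 1 with error $\epsilon/2$ and threshold $h$ at $1/2$. A mistake requires $|h-f|\ge1/2$, which has probability at most $\epsilon$. ∎

Schapire also remarks that the variables may be allowed to range over $[0,1]$, at some cost in the bounds. The same is true here. Take $\eta=(\epsilon/50n)^2$, estimate each $\sigma_i^2$ to within $\eta^3$, and use this estimate $\hat\sigma_i^2$ as the denominator of $\hat z_i$. Only two steps of the analysis change. In Lemma 3, we use $\mathbf E|vy_i|\le|\mathbf E[v]|\,\sigma_i\le|M_i|^{1/2}$. In Lemma 6, the relations $\hat M_i/\hat\sigma_i^2\approx_2M_i/\sigma_i^2$ and $|\hat p_i-p_i|\le\eta\sigma_i$ give (7) with $\lambda^3$ in place of $\lambda^2$. The total error is then at most $n\sqrt{3\eta}+\eta^3+\lambda^{27n}-1<\epsilon$.

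## 4. Conclusion and open problems

We have shown that a probabilistic read-once formula can be learned by merging twins in any order, without identifying its tree. The analysis rests on the product rule (4), which carries relative accuracy from pairs of variables to sets of every size.

We do not know the best sample size achievable in polynomial time. Our exponent 6 comes from estimating correlations as small as $\eta^2$ to relative accuracy $\eta$. Can the small correlations be estimated more coarsely? It would also be interesting to find an analogue of Lemma 4 for other gates, such as majority, or for distributions whose coordinates are only weakly dependent.
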